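\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,tabularx}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eo}{\mathrm{EO}}
\newcommand{\sfm}{\textsc{Sfm}}

\title{Approximate Line Search and Minimization for Lipschitz Submodular Functions with $\tO(n/\eps)$ Evaluations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $f$ be a real-valued submodular function on $n$ elements with $f(\emptyset)=0$, given by a value oracle, and let $c_i$ be the largest absolute marginal value of element $i$. We give a randomized algorithm that minimizes $f$ within additive error $\eps\|c\|_1$ using $\tO(n/\eps)$ evaluations. For $f\ge 0$, the same number of evaluations solves the line search problem over the extended polymatroid $P(f)$ approximately, in any real direction $d$ with a positive entry. The step length $\lambda$ that we return is at least the optimal one, and $\lambda d$ enters $P(f)$ once each coordinate $i$ is lowered by $\eps(c_i+\|c\|_1/n)$.

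For minimization to this accuracy, the known bounds are $\tO(n/\eps^2)$ by stochastic subgradient descent and $\tO(n^2)$ by cutting planes. Ours is smaller than both for $1/n\ll\eps\ll1$. Our error is relative to the marginal bounds $c$, whose sum can exceed $\|f\|_\infty$. The proof shows that a family of sets with small total value limits the mass that a base can place on the cells it generates, up to an explicit linear term. The algorithm collects such sets as it runs and uses them to precondition a stochastic subgradient method.
\end{abstract}

{\small\textbf{\textit{Keywords}} Submodular optimization; Line search; Query complexity; Hierarchical decompositions}

\section{Introduction}

Let $E=[n]$, and let $f:2^E\to\R$ be submodular with $f(\emptyset)=0$. Using the notation $x(S)=\sum_{i\in S}x_i$, the extended polymatroid and the base polytope of $f$ are
\[
P(f)=\{x\in\R^n: x(S)\le f(S)\ \ \forall S\subseteq E\},\qquad
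B(f)=\{x\in P(f): x(E)=f(E)\}.
\]
The line search problem asks how far a point of $P(f)$ can move along a direction $d$ that has a positive entry. After a translation the starting point is the origin, so $f\ge0$, and the answer is
\begin{equation}\label{eq:ls}
\lambda^\star=\max\{\lambda\ge 0:\lambda d\in P(f)\}=\min_{S:\,d(S)>0}\frac{f(S)}{d(S)} .
\end{equation}
This is the parametric form of submodular function minimization (\sfm). The case $d=\one$ already contains the densest subgraph problem and its extension to supermodular functions.

We ask how many evaluations of $f$ are needed when a small error is allowed. The error is measured with the Lipschitz constants of $f$, which are
\begin{equation}\label{eq:c}
c_i=\max_{S\subseteq E\setminus\{i\}}|f(S\cup\{i\})-f(S)|
=\max\bigl\{|f(\{i\})|,\ |f(E)-f(E\setminus\{i\})|\bigr\}.
\end{equation}
They can be computed with $2n+1$ evaluations. Writing $M=\|f\|_\infty$, we have $M\le\|c\|_1\le 2nM$.

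\subsection{Related Work}

Nagano \cite{nagano} solved \eqref{eq:ls} for general $d$ in strongly polynomial time, and Goemans, Gupta and Jaillet \cite{ggj} showed that the discrete Newton method needs only $O(n^2)$ calls to \sfm. Our starting point is the work of Gupta and Zhu \cite{gz}. For integral data, they lift $P(f)$ to a base polytope and apply cutting planes to the dual problem. This costs $O(n^2\log(nM\|d\|_1))$ evaluations and $O(1)$ calls to \sfm. Cutting planes also solve \sfm\ itself with a nearly quadratic number of evaluations, in weakly polynomial time \cite{lsw} and in strongly polynomial time \cite{en}.

Subgradient methods are faster at low accuracy. Chakrabarty, Lee, Sidford and Wong \cite{clsw} minimize $f$ within $\eps M$ using $\tO(n^{5/3}/\eps^2)$ evaluations, and Axelrod, Liu and Sidford \cite{als} reduce this to $\tO(n/\eps^2)$. For the densest set of a supermodular function with largest marginal $\Delta$ and optimal density $\rho^\star$, Chekuri, Quanrud and Torres \cite{cqt} obtain a $(1-\eps)$-approximation from $O(\Delta\log n/(\rho^\star\eps^2))$ peeling passes over the ground set. All three bounds have the quadratic dependence on $1/\eps$ that is typical of nonsmooth convex optimization.

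A linear dependence on $1/\eps$ is known in special cases that admit augmenting paths, such as matroid intersection with rank oracles \cite{clssw} and densest subgraph in an explicit graph \cite{cqt}.

\subsection{Contribution}

We obtain a linear dependence on $1/\eps$, with error relative to $c$, for real-valued submodular functions in the value oracle model. Let $w_i=c_i+\|c\|_1/n$, and let $\eo$ be the cost of one evaluation. In time
\[
\tO\Bigl(\frac n\eps\cdot\eo+\frac{n^2}{\eps}\Bigr)
\]
and with high probability, we can do each of the following.
\begin{itemize}
\item For $f\ge 0$ and any $d\in\R^n$ with a positive entry, find $\lambda\ge\lambda^\star$ such that $\lambda d-\eps w\in P(f)$ (Theorem~\ref{thm:ls}).
\item Find a set $S$ with $f(S)\le\min f+\eps\|c\|_1$ (Theorem~\ref{thm:sfm}).
\end{itemize}
Up to logarithms, both terms of the running time are those of the cutting plane method divided by $\eps n$. The line search guarantee is coordinatewise, so it stays meaningful when the optimal set is small. As a result, it improves the dependence on $\eps$ for densest supermodular sets from $1/\eps^2$ to $1/\eps$ (Corollary~\ref{cor:dense}).

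For additive error $\delta$, our bound $\tO(n\|c\|_1/\delta)$ is below the bound $\tO(nM^2/\delta^2)$ of \cite{als} when $\delta\ll M^2/\|c\|_1$. The dependence on the accuracy improves quadratically when $\|c\|_1=O(M)$. We do not obtain $\tO(n/\eps)$ evaluations for error $\eps M$ when $\|c\|_1\gg M$, and we do not improve the bounds for exact solutions. Table~\ref{tab} compares the results.

\begin{table}[t]
\centering\footnotesize
\caption{Oracle costs. Here $M=\|f\|_\infty$, the vector $c$ is defined in \eqref{eq:c}, and $w_i=c_i+\|c\|_1/n$.}\label{tab}
\smallskip
\begin{tabularx}{\textwidth}{|l|l|X|l|}
\hline
\textbf{Reference}&\textbf{Problem}&\textbf{Cost}&\textbf{Guarantee}\\\hline
Goemans et al.\ \cite{ggj}&Line search&$O(n^2)$ calls to \sfm&exact\\
Gupta, Zhu \cite{gz}&Line search&$O(n^2\log(nM\|d\|_1))\cdot\eo+O(1)\cdot\sfm$&exact, integral data\\
\textbf{This work}&Line search&$\tO(n/\eps)\cdot\eo$&$\lambda\ge\lambda^\star$, $\lambda d-\eps w\in P(f)$\\\hline
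Ene, Nguyen \cite{en}&Minimization&$O(n^2\log n)\cdot\eo$&exact\\
Axelrod et al.\ \cite{als}&Minimization&$\tO(n/\eps^2)\cdot\eo$&error $\eps M$\\
\textbf{This work}&Minimization&$\tO(n/\eps)\cdot\eo$&error $\eps\|c\|_1$\\\hline
Chekuri et al.\ \cite{cqt}&Densest set&$\tO(\Delta/(\rho^\star\eps^2))$ peeling passes&factor $1-\eps$\\
\textbf{This work}&Densest set&$\tO(n\Delta/(\rho^\star\eps))\cdot\eo$&factor $1-\eps$\\\hline
\end{tabularx}
\end{table}

To describe the method, take $f(E)=0$ and $c\le\one$. If $f(S)\le-\eps|S|$, then any sum of $T$ bases is at most $-\eps T|S|$ on $S$. As long as it meets no set of negative value, a subgradient method keeps a typical coordinate of this sum at $O(\sqrt T)$. It must therefore meet such a set by time $T\approx1/\eps^2$. We keep an estimate of the sum polylogarithmically bounded, so $T\approx 1/\eps$ suffices.

For this we maintain nested partitions of $E$ and split them along any level set of the iterate that has small value. On the cells of the $j$th partition, the force that pulls the sum back towards zero has strength about $2^{-j}$. Our structural lemma shows that the noise on these cells is also about $2^{-j}$, apart from a term that is linear in the subgradient. We cancel that term by shifting the query point.

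Several ingredients come from earlier work. The structural lemma adapts Razborov's argument on submodular complexity measures \cite{razborov} to a setting where the complement of a cheap set can be expensive, in the spirit of Berkowitz's slice functions \cite{berkowitz}. Splitting along sparse cuts and charging the lighter side is the standard device of expander decompositions \cite{kvv,grst}. An exponential potential over a hierarchy of cuts appears in Sherman's maximum flow algorithm \cite{sherman}, and our sampling rule is modeled on Exp3 \cite{acfs}. We never need to find all sparse cuts, which would be hard in the oracle model \cite{sf}.

Section~\ref{sec:cells} proves the structural lemma. Section~\ref{sec:base} solves an approximate separation problem over $B(f)$. Section~\ref{sec:ls} passes to $P(f)$ and to line search, and Section~\ref{sec:apps} treats minimization and densest sets.

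\section{Preliminaries}

We count arithmetic operations on reals, $\exp$, $\ln$, and drawing a uniform random number at unit cost. The notation $\tO$ hides powers of $\log(n/\eps)$. ``With high probability'' means with failure probability at most $(\eps/2n)^a$, for any fixed constant $a$. We write $\one_S$ for the indicator vector of $S$, and $\{x>t\}$ for the level set $\{i:x_i>t\}$. Scalar functions act on vectors coordinatewise.

Let $h$ be submodular with $h(\emptyset)=h(E)=0$. Its Lov\'asz extension is
\begin{equation}\label{eq:lovasz}
H(x)=\max_{g\in B(h)}g^\top x=\int_{-\infty}^{\infty}h(\{x>t\})\,dt .
\end{equation}
We use the following standard facts \cite{fujishige}. The function $H$ is sublinear, is unchanged by adding a multiple of $\one$ to its argument, and satisfies
\begin{equation}\label{eq:lattice}
H(x\vee y)+H(x\wedge y)\le H(x)+H(y).
\end{equation}
The maximum in \eqref{eq:lovasz} is attained by the \emph{greedy base} of $x$. To obtain it, order $E$ by decreasing $x_i$, with ties broken by index, and let $g_i$ be the marginal value of $i$ with respect to its predecessors. Any single coordinate of $g$ costs two evaluations.

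Fix weights $w\in\R^n_{>0}$ and put $\|x\|_w=\sum_iw_i|x_i|$. Let $\cP$ be a partition of $E$, whose parts we call \emph{cells}. A vector is \emph{$\cP$-measurable} if it is constant on each cell. The operator $\Pi_\cP$ replaces the entries in each cell by their $w$-weighted average, and it does not increase $\|\cdot\|_w$. Define
\[
\mu_\cP(S)=\sum_{A\in\cP}\min\{w(A\cap S),\,w(A\setminus S)\},\qquad
D_\cP(x)=\int_{-\infty}^\infty\mu_\cP(\{x>t\})\,dt .
\]
Refining $\cP$ can only decrease $\mu_\cP(S)$. For the trivial partition we write $\mu(S)=\min\{w(S),w(E\setminus S)\}$. This function is submodular, and the marginals of $i$ are at most $w_i$ in absolute value.

\begin{lemma}\label{lem:dist}
We have $D_\cP(x)=\min\{\|x-y\|_w: y\text{ is $\cP$-measurable}\}$. In particular, $D_\cP$ is a seminorm, and $D_\cP(\one_S)=\mu_\cP(S)$.
\end{lemma}

\begin{proof}
For a cell $A$ and a number $a$,
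\[
\sum_{i\in A}w_i|x_i-a|=\int_a^\infty w(A\cap\{x>t\})\,dt+\int_{-\infty}^a w(A\setminus\{x>t\})\,dt .
\]
This is at least the integral of the smaller of the two integrands. Equality holds when $a$ is a weighted median of $x$ on $A$. Now sum over the cells.
\end{proof}

\section{Bases on the cells of a set family}\label{sec:cells}

The partition \emph{generated} by $S_1,\dots,S_m$ is the coarsest one in which every $S_k$ is a union of cells. We will bound the mass that a base places on these cells by a quantity that is linear in the values of the sets. We begin with a form of the random set bound of Feige, Mirrokni and Vondr\'ak \cite{fmv}.

\begin{lemma}\label{lem:fmv}
Let $\psi\ge0$ be submodular, and let $R$ be a uniformly random union of cells of a partition. Then $\psi(T)\le4\,\Ex\,\psi(R)$ for every union of cells $T$.
\end{lemma}

\begin{proof}
The set $R'=(R\cap T)\cup(E\setminus(R\cup T))$ has the same distribution as $R$, and $R\cap R'=R\cap T$. By submodularity and nonnegativity, $\Ex\,\psi(R\cap T)\le2\,\Ex\,\psi(R)$. For the same reasons, $\psi(T)\le\psi(T\cap R)+\psi(T\setminus R)$, and the last two terms have equal expectations.
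\end{proof}

\begin{lemma}\label{lem:cells}
Let $h\ge0$ be submodular with $h(\emptyset)=h(E)=0$. Let $\cP$ be generated by $S_1,\dots,S_m$, and put $z=\sum_k\one_{S_k}$. Then every $g\in B(h)$ satisfies
\[
\sum_{A\in\cP}|g(A)|\le 8\sum_{k=1}^mh(S_k)-2\,g^\top z .
\]
\end{lemma}

\begin{proof}
Let $z^k=\sum_{l\le k}\one_{S_l}$. Let $R_k$ be a uniformly random union of the cells generated by $S_1,\dots,S_k$, and put $e_k=\Ex\,H(z^k+\one_{R_k})$. Then $e_0=0$. We claim that $e_k\le e_{k-1}+h(S_k)$.

Write $S=S_k$, and take independent copies $R,R'$ of $R_{k-1}$. Each of the sets
\[
U=(R\cap S)\cup(R'\setminus S),\qquad U'=(R'\cap S)\cup(R\setminus S)
\]
is distributed as $R_k$. Consider the vectors
\[
a=z^{k-1}+\one_R+2\cdot\one_S-\one,\qquad b=z^{k-1}+\one_{R'} .
\]
We have $a\ge b$ on $S$ and $a\le b$ outside $S$. It follows that $a\vee b=z^k+\one_U$ and $a\wedge b=z^k+\one_{U'}-\one$. By \eqref{eq:lattice} and sublinearity,
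\[
H(z^k+\one_U)+H(z^k+\one_{U'})\le H(z^{k-1}+\one_R)+2h(S)+H(z^{k-1}+\one_{R'}).
\]
Taking expectations proves the claim, so $e_m\le\sum_kh(S_k)$.

The function $\psi(T)=H(z+\one_T)$ is nonnegative by \eqref{eq:lovasz} and submodular by \eqref{eq:lattice}. Let $T$ be the union of the cells $A$ with $g(A)>0$. Lemma~\ref{lem:fmv} gives
\[
g^\top z+g(T)\le\psi(T)\le4e_m\le4\sum_kh(S_k).
\]
Since $g(E)=0$, we have $\sum_A|g(A)|=2g(T)$, and the lemma follows.
\end{proof}

A two-element example shows that the linear term is needed. Let $h(\{1\})=K$, and let $h$ vanish on the other subsets of $\{1,2\}$. The set $S_1=\{2\}$ has value zero and generates the partition into singletons. For the base $g=(K,-K)$, the left side of the inequality is $2K$, which equals $-2g^\top z$.

\section{Separation over $B(f)$}\label{sec:base}

In this section $n\ge2$, the weights satisfy $w\ge\one$, and $W=w(E)$. Let $\gamma=2^{-J}$ for an integer $J\ge1$. We first solve a promise problem. We are given a submodular function $p$ with $p(\emptyset)=p(E)=0$, such that:
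\begin{itemize}
\item[(A1)] every marginal value of $i$ lies in $[-w_i,w_i]$;
\item[(A2)] $p(S)\ge-\gamma\mu(S)$ for all $S$;
\item[(A3)] some $S^\star\notin\{\emptyset,E\}$ has $p(S^\star)\le-\frac\gamma2\mu(S^\star)$.
\end{itemize}
The task is to find a set $S$ with $p(S)<\gamma\mu(S)$. We denote the Lov\'asz extension of $p$ by $F$.

\subsection{The algorithm}

We maintain partitions $\cP_0,\dots,\cP_J$, each of which refines the next. The partition $\cP_0$ consists of the singletons, and $\cP_J=\{E\}$. For $0<j<J$, the partition $\cP_j$ is generated by a list of sets $\cS_j$, where $\cS_1\supseteq\dots\supseteq\cS_{J-1}$. We take $\cS_0$ to be empty, and put $z_j=\sum_{S\in\cS_j}\one_S$. We abbreviate $\Pi_{\cP_j},\mu_{\cP_j},D_{\cP_j}$ to $\Pi_j,\mu_j,D_j$. For $1\le k\le J$, a set $S$ is \emph{$k$-sparse} if
\[
p(S)<2^{-k}\mu_k(S).
\]
Thus the task is to find a $J$-sparse set.

For each $0\le j<J$ we also keep a $\cP_j$-measurable vector $v_j$, whose value on a cell $A$ is written $v_{j,A}$. Its potential is
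\[
\Phi_j=\sum_{A\in\cP_j}w(A)\cosh v_{j,A}.
\]
Sums over $j$ always run over $0\le j<J$. We put $\Phi=\sum_j\Phi_j$ and $\Psi=\sum_j2^{-j}\Phi_j$.

To \emph{balance} $v_j$, we add to it, on each cell $A\in\cP_{j+1}$, the constant that minimizes $\Phi_j$. This constant is $\frac12\ln\bigl(\sum_{i\in A}w_ie^{-v_{j,i}}/\sum_{i\in A}w_ie^{v_{j,i}}\bigr)$. Balancing preserves $\cP_j$-measurability and does not increase $\Phi_j$. By first-order optimality, a balanced vector satisfies
\begin{equation}\label{eq:balanced}
\Pi_{j+1}\sinh v_j=0 .
\end{equation}

Set $L=W\log_2W$ and $\eta=1/(600JL)$. Choose an integer $N=O(W\gamma^{-1}\log^5(W/\gamma))$ such that
\begin{equation}\label{eq:N}
N\ge\frac{40J(1+\ln W)}{\eta\gamma}\,\ln\bigl(2(N+1)(JW+N)\bigr),
\end{equation}
and let $r=\lceil4\ln(10(N+nJ))\rceil$. Initially all lists are empty and all $v_j$ are zero. We repeat the following iteration until a set is returned or $N$ updates have been made.

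\begin{enumerate}
\item \textbf{Query point.} Let $x=\sum_j\bigl(4\eta\Phi_jz_j-\sinh v_j\bigr)$.
\item \textbf{Test.} For each $1\le k\le J$ with $D_k(x)>0$, draw $r$ independent thresholds $t$ from the density $\mu_k(\{x>t\})/D_k(x)$, and evaluate $p$ on the sets $\{x>t\}$.
\item \textbf{Refinement.} If some tested set is $k$-sparse for some $k$, pick one such set $S$, and let $k$ be the largest index for which $S$ is $k$-sparse. If $k=J$, return $S$. Otherwise append $S$ to $\cS_1,\dots,\cS_k$.
\item \textbf{Update.} If no tested set is sparse, let $g$ be the greedy base of $x$ for $p$. For each $0\le j<J$, select each cell $A\in\cP_j$ independently with probability
\[
q_{j,A}=\frac{w(A)}{2|A|}\Bigl(\frac1W+\frac{\cosh v_{j,A}}{\Phi_j}\Bigr)\le1 .
\]
For each selected cell, compute $g(A)$ and add $\eta\,g(A)/(w(A)\,q_{j,A})$ to $v_{j,A}$.
\item \textbf{Balancing.} Balance every $v_j$.
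\end{enumerate}

The algorithm computes only the coordinates of $g$ in selected cells. Since $\sum_{A\in\cP_j}|A|q_{j,A}=1$, an update takes at most $2J$ evaluations in expectation.

\subsection{Analysis}

We first bound the total value of the stored sets. Write $C_j=\sum_{S\in\cS_j}p(S)$.

\begin{lemma}\label{lem:lists}
Sets are appended in at most $nJ$ iterations. At all times:
\begin{itemize}
\item[(a)] every stored set $S$ satisfies $\mu_k(S)\le2^kp(S)$ for all $1\le k\le J$;
\item[(b)] $C_j\le2^{1-j}L$ for all $0\le j<J$.
\end{itemize}
\end{lemma}

\begin{proof}
Suppose $S$ is appended with largest index $k<J$. It is not $J$-sparse, so $p(S)\ge0$. As it is $k$-sparse, we get $\mu_k(S)>0$, so $S$ splits a cell of $\cP_k$. This can happen at most $n$ times for each $k$.

After $S$ is appended, $\mu_l(S)=0$ for $l\le k$. For $l>k$ we have $\mu_l(S)\le2^lp(S)$ by the choice of $k$. Later refinements only decrease $\mu_l(S)$, which proves (a).

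For (b), we account for $\mu_k(S)$ by charging $w_i$ to each element $i$ on the lighter side of each cell of $\cP_k$ that $S$ splits. When $i$ is charged, the weight of its cell in $\cP_k$ is at least halved. That weight stays in $[1,W]$, so the charges made with index $k$ total at most $L$. The sets appended with index $k$ therefore have total value at most $2^{-k}L$. Summing over $k\ge j$ gives (b).
\end{proof}

Lemma~\ref{lem:cells} now bounds the noise at each level.

\begin{lemma}\label{lem:noise}
Every greedy base $g$ of $p$ satisfies, for all $0\le j<J$,
\[
\sum_{A\in\cP_j}|g(A)|\le32L\,2^{-j}-2\,g^\top z_j .
\]
\end{lemma}

\begin{proof}
For $j=0$ we have $z_0=0$, and the left side is at most $W\le L$ by (A1). For $j\ge1$, let $h=p+\gamma\mu$. This function is submodular, vanishes on $\emptyset$ and $E$, and is nonnegative by (A2). Moreover $B(p)\subseteq B(h)$. Lemma~\ref{lem:lists}(a) with $k=J$ gives $h(S)\le2p(S)$ for every stored set. By Lemma~\ref{lem:cells}, the left side is at most $16C_j-2g^\top z_j$. Now apply Lemma~\ref{lem:lists}(b).
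\end{proof}

Next we bound the restoring force from below. Call the query point $x$ \emph{good} if, for every $1\le k\le J$, the thresholds $t$ for which $\{x>t\}$ is $k$-sparse contribute at most $\frac14D_k(x)$ to the integral defining $D_k(x)$. When $x$ is not good, the test finds a sparse set with probability at least $1-(3/4)^r$.

\begin{lemma}\label{lem:force}
If $x$ is good, then $\displaystyle F(x)\ge\frac{\Psi-2W}{8J}-4\eta L\Psi$.
\end{lemma}

\begin{proof}
Write $F(x)=F^+-F^-$, where $F^+$ and $F^-$ are the integrals of the positive and negative parts of $p(\{x>t\})$. The level sets that are not $k$-sparse give $F^+\ge\frac342^{-k}D_k(x)$ for each $k$. A set of negative value is $J$-sparse, so (A2) gives $F^-\le\frac14\gamma D_J(x)\le\frac13F^+$. Hence
\begin{equation}\label{eq:expand}
F(x)\ge2^{-k-1}D_k(x)\qquad(1\le k\le J).
\end{equation}

Let $y=\sum_l\sinh v_l$, and fix $j$. For $l<j$, both $\Pi_j$ and $\Pi_{j+1}$ annihilate $\sinh v_l$, by \eqref{eq:balanced}. For $l>j$, both leave it unchanged. Therefore $(\Pi_j-\Pi_{j+1})y=\sinh v_j$. For every $\cP_{j+1}$-measurable $y'$, it follows that
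\[
2\|y-y'\|_w\ge\|(\Pi_j-\Pi_{j+1})(y-y')\|_w=\|\sinh v_j\|_w\ge\Phi_j-W,
\]
where we used $|\sinh a|\ge\cosh a-1$. By Lemma~\ref{lem:dist}, $D_{j+1}(y)\ge\frac12(\Phi_j-W)$.

Lemma~\ref{lem:lists} controls the remaining part of $x$:
\[
D_{j+1}(z_l)\le\sum_{S\in\cS_l}\mu_{j+1}(S)\le2^{j+1}C_l\le2^{j+2}\,2^{-l}L .
\]
Since $D_{j+1}$ is a seminorm, \eqref{eq:expand} with $k=j+1$ yields
\[
F(x)\ge2^{-j-2}\Bigl(D_{j+1}(y)-4\eta\sum_l\Phi_lD_{j+1}(z_l)\Bigr)\ge2^{-j-3}(\Phi_j-W)-4\eta L\Psi .
\]
Averaging over the $J$ values of $j$ proves the lemma.
\end{proof}

The two estimates have the same factor $2^{-j}$ at level $j$. This allows a single step size to serve all levels.

\begin{lemma}\label{lem:potential}
Condition on a state in which $x$ is good. Then an update followed by balancing increases $\Phi$ by at most $1$ in expectation.
\end{lemma}

\begin{proof}
By (A1), $|g(A)|\le w(A)$. Also $|A|\le w(A)$, so $q_{j,A}\ge1/(2W)$. Each increment thus has absolute value at most $2\eta W\le1$. For $|b|\le1$ we have $\cosh(a+b)\le\cosh a+b\sinh a+b^2\cosh a$. The expected increase of $\Phi_j$ in the update is therefore at most
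\[
\eta\,g^\top\sinh v_j+\eta^2\sum_{A\in\cP_j}\frac{g(A)^2\cosh v_{j,A}}{w(A)\,q_{j,A}} .
\]
Using the second term of $q_{j,A}$, and then Lemma~\ref{lem:noise}, we bound the last sum by
\[
2\Phi_j\sum_{A\in\cP_j}\frac{|A|\,g(A)^2}{w(A)^2}\le2\Phi_j\sum_{A\in\cP_j}|g(A)|\le64L\,2^{-j}\Phi_j-4\Phi_j\,g^\top z_j .
\]
When we sum over $j$, the terms that are linear in $g$ add up to $-\eta\,g^\top x=-\eta F(x)$. By Lemma~\ref{lem:force}, the expected increase of $\Phi$ is at most
\[
-\eta F(x)+64\eta^2L\Psi\le\eta\Psi\Bigl(68\eta L-\frac1{8J}\Bigr)+\frac{\eta W}{4J}\le1,
\]
because $68/600<1/8$. Balancing does not increase $\Phi$.
\end{proof}

It remains to show that $S^\star$ produces a drift which the bounded vectors $v_j$ cannot absorb for long.

\begin{lemma}\label{lem:promise}
Under (A1)--(A3), the algorithm returns a $J$-sparse set with probability at least $4/5$.
\end{lemma}

\begin{proof}
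For the analysis, we halt the run if it is about to make an update at a point that is not good. There are at most $N+nJ$ iterations, so this happens with probability at most $(N+nJ)(3/4)^r\le1/10$. Let $\tau\le N$ be the number of updates in the halted run. It suffices to prove $\Ex\,\tau\le N/10$, since Markov's inequality then gives $\Pr[\tau=N]\le1/10$.

Let $V$ be the largest absolute entry of any $v_j$ at the end of any iteration. Let $\Phi^{(t)}$ be the potential right after update number $\min\{t,\tau\}$ and its balancing, with $\Phi^{(0)}=JW$. An iteration that refines does not increase $\Phi$. Lemma~\ref{lem:potential} therefore gives $\Ex\,\Phi^{(t)}\le JW+t$. Since $w\ge\one$, we have $e^V\le2\sum_{t=0}^N\Phi^{(t)}$. By Jensen's inequality,
\begin{equation}\label{eq:V}
\Ex\,V\le\ln\bigl(2(N+1)(JW+N)\bigr).
\end{equation}

We track the quantity
\[
\Lambda=\sum_j\sum_{i\in S^\star}w_i\,(v_j-\Pi_{j+1}v_j)_i .
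\]
It starts at zero and is unchanged by balancing. Each vector $v_j-\Pi_{j+1}v_j$ has weighted sum zero, so replacing $S^\star$ by its complement only changes the sign of $\Lambda$. When bounding absolute values we may thus sum over the lighter of these two sets, which has weight $\mu^\star=\mu(S^\star)>0$. In particular, at the end of the run,
\begin{equation}\label{eq:final}
|\Lambda|\le2JV\mu^\star .
\end{equation}

Consider a refinement that shrinks the cell of $i$ in $\cP_{j+1}$ from $A$ to $A'$. It changes $(\Pi_{j+1}v_j)_i$ by at most
\[
2V\Bigl(1-\frac{w(A')}{w(A)}\Bigr)\le2V\ln\frac{w(A)}{w(A')} .
\]
For fixed $i$ and $j$, these bounds telescope to at most $2V\ln W$. All refinements together therefore change $\Lambda$ by at most $2JV\mu^\star\ln W$. Combining this with \eqref{eq:final}, the changes of $\Lambda$ caused by updates sum to at least
\begin{equation}\label{eq:lower}
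-2JV\mu^\star(1+\ln W).
\end{equation}

Now consider one update, and put $u_i=g_i/w_i$. Given the past, the expected increment of $v_j$ is $\eta\Pi_ju$. Since $g(E)=0$, we have $\Pi_Ju=0$, and so $\sum_j(\Pi_j-\Pi_{j+1})u=u$. The conditional expected change of $\Lambda$ is thus
\[
\eta\,g(S^\star)\le\eta\,p(S^\star)\le-\tfrac12\eta\gamma\mu^\star .
\]
Whether an update takes place is decided before its cells are selected. Hence the expected total change caused by updates is at most $-\frac12\eta\gamma\mu^\star\,\Ex\,\tau$. Comparing with \eqref{eq:lower}, and using \eqref{eq:V} and \eqref{eq:N}, we conclude that
\[
\Ex\,\tau\le\frac{4J(1+\ln W)\,\Ex\,V}{\eta\gamma}\le\frac N{10}.\qedhere
\]
\end{proof}

To obtain a worst-case cost, we abort the algorithm if its updates would exceed $20JN$ evaluations in total. By Markov's inequality this has probability at most $1/10$. The tests use at most $(N+nJ)Jr$ evaluations. A run then makes $O(W\gamma^{-1}\log^7(W/\gamma))$ evaluations, whether or not (A2) and (A3) hold, and it succeeds with probability at least $7/10$ when they do. An iteration needs $O(n\log n+nJr)$ other operations, since after sorting $x$ one scan per partition gives $\mu_k$ on all level sets.

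We now remove the promise.

\begin{theorem}\label{thm:base}
Let $f$ be submodular with $f(\emptyset)=f(E)=0$, let $w_i\ge\max\{1,2c_i\}$ for all $i$, and let $\eps,\delta\in(0,1)$. There is a randomized algorithm that makes
\[
O\bigl(W\eps^{-1}\log^7(W/\eps)\log(2/\delta)\bigr)
\]
evaluations and returns either nothing or a set $S$ with $f(S)<0$. If some set $T$ has $f(T)<-\eps\mu(T)$, it returns a set with probability at least $1-\delta$.
\end{theorem}

\begin{proof}
Consider each power of two $\gamma\in(\eps/3,1/4]$ and each $t\in\{\gamma,\frac32\gamma,2\gamma\}$. Run the algorithm $O(\log(2/\delta))$ times on $p=f+t\mu$. This function is submodular, and it satisfies (A1) because $t\le1/2$. Any returned set has $f(S)<(\gamma-t)\mu(S)\le0$. The costs for different $\gamma$ are dominated by a geometric series.

Suppose that $T$ exists, and let $a$ be the maximum of $-f(S)/\mu(S)$ over $S\notin\{\emptyset,E\}$. Then $a>\eps$. Also $a\le1/2$, because the marginal bounds give $|f(S)|\le\mu(S)/2$. Let $\gamma$ be the largest power of two that is at most $2a/3$. Then $\gamma\in(\eps/3,1/4]$ and $\frac32\gamma\le a<3\gamma$. One of the three values of $t$ has $a-t\in[\gamma/2,\gamma]$. For this pair, (A2) and (A3) hold, so each run succeeds with probability at least $7/10$.
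\end{proof}

\section{Line search over $P(f)$}\label{sec:ls}

As in \cite{gz}, we add one element to turn a question about $P(f)$ into one about a base polytope. Our lifting is chosen so that the marginals stay small.

\begin{lemma}\label{lem:sep}
Let $f$ be submodular with $f(\emptyset)=0$, and let $\eps\in(0,1)$. Let $w\ge c$ be positive weights with $w(E)=O(n\min_iw_i)$. In time $\tO(n\eps^{-1}\eo+n^2\eps^{-1})$ we can return either nothing or a set $S$ with $f(S)<0$. If $-\eps w\notin P(f)$, a set is returned with high probability.
\end{lemma}

\begin{proof}
Scale $f$ and $w$ so that $\min_iw_i=1$. On $\hat E=E\cup\{o\}$, define
\[
\hat f(T)=f(T\cap E)-f(E)\,[o\in T]+\sum_{i\in E}w_i\,[o\in T,\ i\notin T],
\]
where brackets denote indicators. The last sum is a directed cut function, so $\hat f$ is submodular. It vanishes on $\emptyset$ and $\hat E$, and it agrees with $f$ on subsets of $E$. It is nonnegative on sets containing $o$, because $f(E)-f(S)\le w(E\setminus S)$.

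In absolute value, the marginals of $i\in E$ are at most $2w_i$, and those of $o$ are at most $2w(E)$. Apply Theorem~\ref{thm:base} with accuracy $\eps/4$ and weights $\hat w_i=4w_i$ and $\hat w_o=4w(E)$, which sum to $O(n)$. For these weights, $\mu(S)=4w(S)$ whenever $S\subseteq E$. So a set with $f(S)<-\eps w(S)$ meets the hypothesis of the theorem. Any returned set has negative value and therefore avoids $o$.
\end{proof}

\begin{theorem}[Approximate line search]\label{thm:ls}
Let $f\ge0$ be submodular with $f(\emptyset)=0$, and put $w_i=c_i+\|c\|_1/n$. Let $d\in\R^n$ have a positive entry, and let $\eps\in(0,1)$. A randomized algorithm running in time
\[
\tO\bigl(n\eps^{-1}\,\eo+n^2\eps^{-1}\bigr)
\]
returns a set $S$ with $d(S)>0$. The step length $\lambda=f(S)/d(S)$ is at least $\lambda^\star$, and with high probability $\lambda d-\eps w\in P(f)$.
\end{theorem}

\begin{proof}
We may assume $c\ne0$, as otherwise $f$ is identically zero. Let $u=\min_{i:\,d_i>0}f(\{i\})/d_i$, so that $ud_i\le c_i$ for every $i$.

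We first describe a test for a value $\theta\in[0,u]$. Put $b_i=\max\{\theta d_i,-c_i\}$, so that $|b_i|\le c_i$. Apply Lemma~\ref{lem:sep} to $f-b$, with weights $2w$ and accuracy $\eps/4$. This is allowed because $w(E)\le2n\min_iw_i$. There are two outcomes.
\begin{itemize}
\item A set $S$ with $f(S)<b(S)$ is returned. Delete from it every $i$ with $\theta d_i<-c_i$. Each deletion raises $b(S)$ by $c_i$ and raises $f(S)$ by at most $c_i$. The remaining set $S'$ has $0\le f(S')<\theta d(S')$. Hence $d(S')>0$ and $f(S')/d(S')<\theta$.
\item Nothing is returned. Unless the subroutine has failed, $b-\frac\eps2w\in P(f)$. Since $P(f)$ is closed downwards, $\theta d-\frac\eps2w\in P(f)$ as well.
\end{itemize}

Use this test to bisect the interval $[0,u]$ for $\lceil\log_2(2/\eps)\rceil$ rounds, starting with the singleton that attains $u$. With high probability no test fails. We then end with an interval $[\theta_0,\theta_1]$ of length at most $\eps u/2$ for which $\theta_0d-\frac\eps2w\in P(f)$. We also hold a set $S$ with $d(S)>0$ and $\lambda=f(S)/d(S)\le\theta_1$. By \eqref{eq:ls}, $\lambda\ge\lambda^\star$.

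If $\lambda\le\theta_0$, then $\lambda d-\frac\eps2w$ lies on the segment between $-\frac\eps2w$ and $\theta_0d-\frac\eps2w$, so it belongs to $P(f)$. If $\lambda>\theta_0$, then $(\lambda-\theta_0)d_i\le\frac\eps2c_i$ for every $i$, so $\lambda d-\eps w\le\theta_0d-\frac\eps2w$. In both cases $\lambda d-\eps w\in P(f)$.
\end{proof}

Evaluating the guarantee on any set $S^\star$ that attains \eqref{eq:ls} gives
\begin{equation}\label{eq:error}
\lambda^\star\le\lambda\le\lambda^\star+\eps\,\frac{w(S^\star)}{d(S^\star)} .
\end{equation}
For example, when $d=\one$ the error in the step length is at most $2\eps\|c\|_\infty$, whatever the size of $S^\star$.

\section{Applications to minimization and densest sets}\label{sec:apps}

\begin{theorem}[Approximate minimization]\label{thm:sfm}
Let $f$ be submodular with $f(\emptyset)=0$, and let $\eps\in(0,1)$. In time $\tO(n\eps^{-1}\eo+n^2\eps^{-1})$, a randomized algorithm finds a set $S$ that satisfies $f(S)\le\min f+\eps\|c\|_1$ with high probability.
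\end{theorem}

\begin{proof}
Let $K=\|c\|_1$, which we may assume is positive. Then $\min f\in[-K,0]$. For $\theta\in[-K,0]$, define a submodular function on $E\cup\{o\}$ by
\[
f_\theta(T)=f(T\cap E)-\theta\,[o\in T]+\sum_{i\in E}c_i\,[i\in T,\ o\notin T].
\]
It vanishes on $\emptyset$, is nonnegative on sets that avoid $o$, and equals $f(S)-\theta$ on $S\cup\{o\}$. Give $i\in E$ the weight $2c_i+2K/n$, and give $o$ the weight $2K$. These weights bound the marginals of $f_\theta$ and sum to $6K$.

Apply Lemma~\ref{lem:sep} with accuracy $\eps/12$. If it returns a set, we obtain $S\subseteq E$ with $f(S)<\theta$. If it returns nothing and has not failed, then $\min f\ge\theta-\eps K/2$. Bisect $[-K,0]$ with this test, starting with the empty set. After $\lceil\log_2(2/\eps)\rceil$ rounds we have an interval $[\theta_0,\theta_1]$ of length at most $\eps K/2$. We hold a set of value at most $\theta_1$, and with high probability $\min f\ge\theta_0-\eps K/2$.
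\end{proof}

We have $\|c\|_1=O(kM)$ whenever $f=\sum_ef_e$ is a sum of submodular terms that each depend on at most $k$ elements. A directed cut function plus a modular function is one example. The algorithm does not need to know the terms.

To verify the bound, let $\sigma_e(S)=f_e(S)+f_e(E\setminus S)-f_e(\emptyset)-f_e(E)$, which is nonnegative and submodular. The marginals of $i$ lie in an interval of length $\sum_e\sigma_e(\{i\})$. Hence $c_i\le|g_i|+\sum_e\sigma_e(\{i\})$ for any greedy base $g$ of $f$, and such a base has $\|g\|_1\le3M$. For a uniformly random set $R$, Lemma~\ref{lem:fmv} gives
\[
\sum_e\sum_i\sigma_e(\{i\})\le4k\,\Ex\sum_e\sigma_e(R)=4k\,\Ex\bigl[f(R)+f(E\setminus R)-f(E)\bigr]\le12kM .
\]

Finally, \eqref{eq:error} gives a multiplicative guarantee for densest sets.

\begin{corollary}\label{cor:dense}
Let $\varphi$ be monotone and supermodular with $\varphi(\emptyset)=0$. Let $\Delta>0$ be its largest marginal value, and put $\rho^\star=\max_{S\ne\emptyset}\varphi(S)/|S|$. For $\eps\in(0,1)$, with high probability, $\tO(n\Delta/(\rho^\star\eps))$ evaluations suffice to find a set $S$ with $\varphi(S)/|S|\ge(1-\eps)\rho^\star$.
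\end{corollary}

\begin{proof}
The function $f(S)=\Delta|S|-\varphi(S)$ is nonnegative and submodular, with marginals in $[0,\Delta]$. By \eqref{eq:error}, line search in the direction $\one$ with accuracy $\alpha$ returns a set of density $\rho\ge\rho^\star-2\alpha\Delta$. Try $\alpha=\frac12,\frac14,\dots$, and stop as soon as $2\alpha\Delta\le\eps\rho$. At that point $\rho^\star\le(1+\eps)\rho$. The stopping condition holds once $\alpha\le\eps\rho^\star/(4\Delta)$, because then $\rho\ge\rho^\star/2$. This gives the stated cost, where the bound $\rho^\star\ge\varphi(E)/n\ge\Delta/n$ controls the logarithmic factors.
\end{proof}

\end{document}
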